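# Sharp Polylogarithmic Convergence of FISTA on Every ℓ₁-Regularized Least Squares Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Boley and Zhang proved that ADMM, ISTA and FISTA eventually converge linearly on the LASSO problem, provided the solution is unique and strictly complementary. Both hypotheses are known to be unnecessary for ADMM and ISTA. We determine what holds for FISTA without them. On every LASSO problem and from every starting point, all but $O(\log^{1+\lfloor d/2\rfloor}(1/\varepsilon))$ of the FISTA iterates are $\varepsilon$-optimal, where $d$ is the dimension of the solution set. The algorithm is the original one, with no restart or tuning. For every $d$ we construct a problem and a starting point that attain this bound up to a constant factor as $\varepsilon\to0$.

## 1 Introduction

Sparse regression and compressed sensing lead to the LASSO problem

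$$\min_{x\in\mathbb R^n}F(x)=\tfrac12\|Ax-\mathbf b\|^2+\lambda\|x\|_1,\qquad \lambda>0. \tag{1}$$

The matrix $A$ typically has more columns than rows, so $F$ is not strongly convex. We write $F^*$ for the optimal value, $S$ for the polytope of solutions, and $d=\dim S$.

Theorem 3.2 of [Tao *et al.*, 2015] states that ADMM, ISTA and FISTA reach a regime of linear convergence if $d=0$ and the solution is strictly complementary. Error bounds remove both hypotheses for ISTA [Tseng and Yun, 2009] and for ADMM [Yang and Han, 2016]. They also handle momentum bounded away from 1 [Wen *et al.*, 2017]. The momentum of FISTA [Beck and Teboulle, 2009], however, tends to 1.

For such momentum, linear convergence has been proved under strong convexity [Bao *et al.*, 2023; Li *et al.*, 2024], and under nondegeneracy or local strong convexity [Liang *et al.*, 2017; Johnstone and Moulin, 2017]. The bounds we know of that cover every instance of (1) are polynomial. The closest is that of [Aujol *et al.*, 2024], who obtain $O(k^{-2a/3})$ without uniqueness for the modified momentum $k/(k+a)$, $a\ge3+3/\sqrt2$.

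Since FISTA is not monotone, we count all of its inaccurate iterates:

$$N(\varepsilon)=\#\{k:\ F(x_k)-F^*>\varepsilon\}.$$

This number also bounds the time needed to reach accuracy $\varepsilon$. We show that

$$N(\varepsilon)=O\big(\log^{1+\lfloor d/2\rfloor}(1/\varepsilon)\big)$$

on every instance (Theorem 3.4), and that this order is attained for every $d$ (Theorem 4.4).

Both proofs treat the iterate as a particle that coasts along $S$ and loses energy when it hits the boundary. The induction on subspaces in Lemma 3.2 adapts an idea used for products of projections [Meshulam, 1996; Güntürk and Thao, 2019]. By itself it gives the exponent $d+1$, and a further argument halves the dependence on $d$. The lower bound nests several copies of inelastic collapse in a wedge, a phenomenon known from granular media [McNamara and Young, 1992; Constantin *et al.*, 1995].

Section 2 collects preliminaries. Section 3 proves the upper bound, Section 4 constructs the matching examples, and Section 5 concludes.

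## 2 Preliminaries

We write $t_\pm=\max(\pm t,0)$ and $\|z\|_M^2=z^{\mathrm T}Mz$. The projection onto a set $V$ is $P_V$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $k$ or $\varepsilon$.

### 2.1 The FISTA iteration

Let $L>0$ satisfy $L\ge\|A^{\mathrm T}A\|$. Set $t_1=1$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$, $\tau_0=0$ and $\tau_k=(t_k-1)/t_{k+1}$. Starting from $x_{-1}=x_0$, FISTA computes

$$y_k=x_k+\tau_k(x_k-x_{k-1}),\qquad x_{k+1}=\mathrm{Shr}_{\lambda/L}\big(y_k-\tfrac1LA^{\mathrm T}(Ay_k-\mathbf b)\big), \tag{2}$$

where $\mathrm{Shr}_\sigma(t)=\operatorname{sign}(t)(|t|-\sigma)_+$ acts on each coordinate. The next lemma is due to [Boţ *et al.*, 2025; Jang and Ryu, 2025]. We recall its short proof.

**Lemma 2.1** *The iterates converge to a point $x^*\in S$.*

*Proof.* Let $z_k=x_{k-1}+t_k(x_k-x_{k-1})$. By [Beck and Teboulle, 2009, Lemma 4.1], the quantity $\frac2Lt_k^2(F(x_k)-F^*)+\|z_k-\bar x\|^2$ is nonincreasing for each $\bar x\in S$. Hence $z_k$ is bounded, $F(x_k)\to F^*$, and $\langle z_k,\bar x-\bar x'\rangle$ converges for all $\bar x,\bar x'\in S$. Since $x_k=(1-1/t_k)x_{k-1}+z_k/t_k$ and $\sum1/t_k=\infty$, the sequence $x_k$ is bounded and $\langle x_k,\bar x-\bar x'\rangle$ converges too. Taking two cluster points as $\bar x,\bar x'$ shows that they coincide. □

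### 2.2 Optimality and degeneracy

The vector $\nu=A^{\mathrm T}(\mathbf b-Ax^*)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $x^*$, and

$$F(x)-F^*=\tfrac12\|A(x-x^*)\|^2+\lambda(\|x\|_1-\langle\nu,x\rangle). \tag{3}$$

Let $\mathcal E=\{i:|\nu_i|=1\}$ and $\mathcal D=\{i\in\mathcal E:x_i^*=0\}$. Strict complementarity means $\mathcal D=\emptyset$. Let $W=\operatorname{span}(S-x^*)$ and define

$$r=d-\dim\{z\in W:\ z_i=0\text{ for all }i\in\mathcal D\}.$$

Then $r\le\min(d,|\mathcal D|)$. In particular, either hypothesis of [Tao *et al.*, 2015] alone forces $r=0$.

## 3 Convergence of FISTA

### 3.1 Auxiliary Variables and Monotone Energies

We first reduce (2) to a recurrence on a cone, as in [Johnstone and Moulin, 2017]. Change the signs of coordinates so that $\nu_i=1$ on $\mathcal E$. The argument of Shr in (2) tends to $x^*+\lambda\nu/L$. So eventually the iterates vanish off $\mathcal E$, are nonnegative on $\mathcal D$, and are positive on $\mathcal E\setminus\mathcal D$.

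In the lemmas and proofs of this section, $x_k$ stands for $(x_k-x^*)_{\mathcal E}$, and likewise $y_k$. Put

$$H=A_{\mathcal E}^{\mathrm T}A_{\mathcal E}/L,\qquad f(x)=\tfrac12\|x\|_H^2,\qquad \mathcal C=\{x:x_i\ge0\text{ for }i\in\mathcal D\}.$$

There is a $k_0$ such that, for $k\ge k_0$, we have $x_{k-1}\in\mathcal C$, the objective gap equals $Lf(x_k)$, and

$$x_{k+1}=P_{\mathcal C}((I-H)y_k)=(I-H)y_k+\pi_k. \tag{4}$$

Only such $k$ are considered below. The *push* $\pi_k$ is nonnegative and supported on $Z_{k+1}$, where $Z_k=\{i\in\mathcal D:x_{k,i}=0\}$.

By (3), $S-x^*$ coincides near 0 with the cone $K=\mathcal C\cap\ker H$. Thus $W=\operatorname{span}K\subset\ker H$. Hoffman's error bound for linear systems [Hoffman, 1952] gives

$$\operatorname{dist}(x,W)\le\operatorname{dist}(x,K)\le C\|x\|_H\qquad(x\in\mathcal C). \tag{5}$$

For any finite family of subspaces $U_j$, equivalence of norms gives

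$$\operatorname{dist}(z,\textstyle\bigcap_jU_j)\le C\max_j\operatorname{dist}(z,U_j). \tag{6}$$

Only finitely many families will occur, so one constant serves for all of them.

Define

$$v_k=x_k-x_{k-1},\qquad g_k=\tau_kv_k-v_{k+1}=Hy_k-\pi_k,$$

$$\delta_k^2=\|g_k\|^2+\|v_{k+1}\|_H^2,\qquad V_k=\{z\in W:z_i=0\text{ for }i\in Z_k\}.$$

For a subspace $V\subset W$, the following energy ignores motion along $V$:

$$e_V(k)=\big(2f(x_k)+\|P_{V^\perp}v_k\|_{I-H/2}^2\big)^{1/2}.$$

**Lemma 3.1**

(a) *If $V\subset V_{k+1}$, then $g_k\perp V$ and $e_V(k+1)^2+\delta_k^2/8\le e_V(k)^2$.*

(b) $\|x_{k+1}\|_H+\operatorname{dist}(v_{k+1},V_k)\le C\delta_k$.

(c) $\operatorname{dist}(x_k,V_k)\le C\|x_k\|_H$.

*Proof.* Write $g=g_k$, $v=v_{k+1}$ and $p=\tau_kv_k=g+v$. Note that $Hx_{k+1}=(I-H)g+\pi_k$.

(a) Both $Hy_k$ and $\pi_k$ are orthogonal to $V_{k+1}$, so $g\perp V$. Since $\langle\pi_k,v\rangle=-\langle\pi_k,x_k\rangle\le0$,

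$$2f(x_{k+1})-2f(x_k)=2\langle Hx_{k+1},v\rangle-\|v\|_H^2\le\|p\|_{I-H}^2-\|g\|_{I-H}^2-\|v\|^2.$$

Rearranging gives

$$2f(x_{k+1})+\|v\|_{I-H/2}^2+\Big[\|g\|_{I-H}^2+\tfrac12\|p\|_H^2+\tfrac12\|v\|_H^2\Big]\le2f(x_k)+\|p\|_{I-H/2}^2.$$

The bracket is at least $\delta_k^2/8$, because $\|g\|_H^2\le2\|p\|_H^2+2\|v\|_H^2$. Subtract $\|P_Vv\|^2=\|P_Vp\|^2$ from both sides and use $\tau_k\le1$.

(b) Let $\bar x=P_Kx_{k+1}$. Since $\langle\pi_k,x_{k+1}-\bar x\rangle\le0$, (5) gives

$$\|x_{k+1}\|_H^2=\langle Hx_{k+1},x_{k+1}-\bar x\rangle\le C\|g\|\,\|x_{k+1}\|_H.$$

So $\|x_{k+1}\|_H\le C\delta_k$, and then $\|x_k\|_H\le C\delta_k$. By (5), $\operatorname{dist}(v,W)\le C\delta_k$. For $i\in Z_k$ we have $p_i\le0\le v_i$, so $|v_i|\le|g_i|$. Apply (6) to $W$ and the coordinate hyperplanes indexed by $Z_k$.

(c) This follows from (5) and (6) in the same way. □

### 3.2 Blocks and Two Regimes

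For a finite interval $I$ of indices, let $V(I)=\bigcap_{k\in I}V_k$. The *rank* of $I$ is $d-\dim V(I)$, and it is at most $r$. By Lemma 3.1(a), $e_{V(I)}$ is nonincreasing on $I$.

Cut $I$ from the left into *blocks*. Each block is the shortest initial segment $B$ of what remains that satisfies $V(B)=V(I)$. A *remainder* of smaller rank may be left at the end. A block with its last index removed is either empty or of smaller rank.

**Lemma 3.2** *There is a $\theta\in(0,1)$, independent of $I$, such that $e_{V(I)}(a')\le\theta\,e_{V(I)}(a)$ whenever $a<a'$ are the first indices of consecutive blocks of $I$.*

*Proof.* Put $G(I)=(\sum_{k\in I}\delta_k^2)^{1/2}$ and $V=V(I)$. By induction on the rank, we prove the lemma together with

$$\textstyle\sum_{k\in I}\delta_k\le CG(I). \tag{7}$$

Let $B=[a,b]$ be a block. Inequality (7) holds for $[a,b-1]$, which is empty or of smaller rank, and hence it holds for $B$.

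For $k\in B$, unrolling $v_{j+1}=\tau_jv_j-g_j$ shows that $v_{b+1}$ is within $CG(B)$ of a multiple of $v_{k+1}$, with factor in $[0,1]$. By Lemma 3.1(b), $\operatorname{dist}(v_{b+1},V_k)\le CG(B)$ for every $k\in B$. Then (6) and Lemma 3.1(b) give

$$e_V(b+1)\le CG(B). \tag{8}$$

If another block follows, Lemma 3.1(a) gives $G(B)^2\le8(e_V(a)^2-e_V(b+1)^2)$. Together with (8), this proves the contraction.

Let $B_1,\dots,B_m$ be the blocks. The same inequalities give $G(B_j)\le C\theta^{j-2}G(B_1)$ for $1<j<m$. Summing (7) over the blocks and the remainder proves (7) for $I$. □

The next lemma concerns long stretches whose rank is one less than that of $I$. Such a stretch reduces either the energy or a linear function of the position by a large factor.

**Lemma 3.3** *There is a constant $\mu_0$ with the following property. Let $V=V(I)$, and let $[a,b+1]$ be a block of $I$. Suppose $J=[a,b]$ has rank one less than $I$ and has $\mu\ge\mu_0$ blocks of its own. Choose a unit vector $u\in V(J)\cap V^\perp$ with $\sigma=-\langle u,v_b\rangle\ge0$, and put $s_k=\langle u,x_k\rangle$. Then one of the following holds.*

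**Regime [A].** $e_V(b)\le\theta^{\mu/4}e_V(a)$.

**Regime [B].** *We have $\sigma>0$, and $u_i\ge0$ for all $i\in Z=\bigcup_{k\in I}Z_k$. Moreover, some $a'\in J$ satisfies*

$$s_{a'}\ge e_V(b)/4,\qquad s_{b+1}\le\theta^{\mu/4}s_{a'}.$$

*Proof.* Put $V'=V(J)$ and $\eta=\theta^{\mu/2}$, which is small when $\mu_0$ is large. Let $a'<b$ be the first index of the second-to-last block of $J$. By Lemma 3.2,

$$e_{V'}(k)\le C\eta^2e_V(a)\qquad(a'\le k\le b).$$

Also $e_V(b)^2=e_{V'}(b)^2+\sigma^2$. If $\sigma\le\eta e_V(a)$, then [A] follows. So assume $\sigma>\eta e_V(a)$. Then $e_{V'}(k)\le C\eta\sigma$ on $[a',b]$, and $\sigma\ge e_V(b)/2$.

*The path is nearly a line modulo $V$.* For $a'\le k<b$ we have $g_k\perp u$, so $\langle u,v_{k+1}\rangle=\tau_k\langle u,v_k\rangle$. Hence

$$D:=s_{a'}-s_b\ge(b-a')\sigma\ge\sigma.$$

The points $p_k=P_{V'^\perp}x_k$, $a'\le k\le b$, move by at most $C\eta\sigma$ per step, so they lie within $C\eta D$ of each other. By Lemma 3.1(c), $\operatorname{dist}(p_k,V_k)\le C\eta\sigma$. Thus each $p_k$ is within $C\eta D$ of every $V_j$ with $j\in[a',b]$. These subspaces intersect in $V'$, so (6) gives $\|p_k\|\le C\eta D$.

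Let $w=(I-H)y_b$ and $\bar s=\langle u,w\rangle=s_b-\tau_b\sigma$. Vectors in $V$ vanish on $Z$. Therefore

$$x_{k,i}=s_ku_i+O(\eta D),\qquad w_i=\bar su_i+O(\eta D)\qquad(i\in Z,\ a'\le k\le b). \tag{9}$$

*The signs of $u$.* Only finitely many vectors $u$ can occur, so their nonzero entries are bounded away from zero. Since the rank increases at $b+1$, some $i^*\in Z_{b+1}$ has $u_{i^*}\ne0$. For this index, $w_{i^*}\le0\le x_{b,i^*}$.

Suppose $u_i<0$ for some $i\in Z$. Then $x_{a',i}\ge0$ and (9) give $s_{a'}\le C\eta D$, so $\bar s\le s_b\le-D/2$. Now $x_{b,i^*}\ge0$ excludes $u_{i^*}>0$, while $w_{i^*}\le0$ excludes $u_{i^*}<0$. This is a contradiction, so $u\ge0$ on $Z$.

*The decrease of $s$.* Since $u_{i^*}>0$, (9) gives $s_b\ge-C\eta D$ and $\bar s\le C\eta D$. Hence $s_{a'}\ge D/2\ge e_V(b)/4$. By (4) and (9),

$$s_{b+1}=\bar s+\sum_{i\in Z}u_i(w_i)_-\le\bar s+\bar s_-+C\eta D\le C\eta D\le C\eta s_{a'}.$$

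This proves [B]. □

### 3.3 Polylogarithmic Convergence

**Theorem 3.4** *For every problem (1) and every starting point there is a constant $C$ such that FISTA satisfies*

$$N(\varepsilon)\le C\log^{1+\lfloor r/2\rfloor}(1/\varepsilon)\qquad(0<\varepsilon\le1/2),$$

*where $r\le\min(d,|\mathcal D|)$. If $r=0$, the objective gap converges R-linearly. If $d=0$, so do the iterates.*

*Proof.* Let $M=\log(1/\varepsilon)$, and call $k$ *bad* if $\|x_k\|_H>\varepsilon$. Since the gap is $Lf(x_k)$, it suffices to count bad indices. Let $N_\rho$ be the supremum of their number over all intervals of rank at most $\rho$, with $N_\rho=0$ for $\rho<0$. We show that

$$N_\rho\le CM(N_{\rho-2}+1). \tag{10}$$

This gives $N_r\le CM^{1+\lfloor r/2\rfloor}$, as required.

It is enough to consider an interval $I$ of rank exactly $\rho$ whose last index is bad. With $V=V(I)$, we then have $\varepsilon<e_V(k)\le C$ on $I$. By Lemma 3.2, $I$ has at most $CM$ blocks. Delete the last index of each block. What is left consists of at most $CM$ *pieces* of smaller rank, including the remainder.

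A piece of rank at most $\rho-2$ has at most $N_{\rho-2}$ bad indices. Now consider a piece of rank $\rho-1$ with $\mu$ blocks of its own. By Lemma 3.2, only its first $CM$ blocks can contain a bad index. So it has at most

$$(\min(\mu,CM)+1)(N_{\rho-2}+1)$$

bad indices. To prove (10), it remains to show that $\sum\mu\le CM$ over these pieces, after a bounded number of them are discarded.

Discard the remainder of $I$. The pieces with $\mu<\mu_0$ contribute at most $CM$. So do the pieces in Regime [A], because $e_V$ is nonincreasing and stays in $(\varepsilon,C]$.

Group the pieces in Regime [B] by their vector $u$. The number of groups is bounded. Fix one group. Since $u\ge0$ on $Z$,

$$\langle u,v_{k+1}\rangle=\tau_k\langle u,v_k\rangle+\langle u,\pi_k\rangle\ge\tau_k\langle u,v_k\rangle\qquad(k,k+1\in I).$$

At the end of the last piece of the group, $\langle u,v_k\rangle$ is negative. It is therefore negative at all earlier indices of $I$, and $s_k$ decreases up to that point.

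List the values $s_{a'}$ for the pieces of the group in order. They lie in $[\varepsilon/4,C]$. By Lemma 3.3 and the monotonicity of $s_k$, each is at most $\theta^{\mu/4}$ times its predecessor, where $\mu$ belongs to the preceding piece. After discarding the last piece of the group, we obtain $\sum\mu\le CM$. This proves (10).

If $r=0$, every block is a single index, so $e_W(k+1)\le\theta e_W(k)$. If $d=0$, (5) also gives $\|x_k\|\le Ce_W(k)$. □

Choosing $\varepsilon$ so that the bound equals $k/2$ gives a stretched exponential rate.

**Corollary 3.5** *For all large $k$, at least half of the first $k$ iterates have objective gap at most $\exp(-ck^{1/(1+\lfloor r/2\rfloor)})$. In particular, this holds for the best iterate.*

Remark: this section used only $0\le\tau_k\le1$ and the convergence of the iterates. Theorem 3.4 therefore holds for every convergent run of (2) with momentum in $[0,1]$.

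## 4 Worst-Case Examples

### 4.1 Systems of Walls as LASSO Problems

A *wall* is an affine function $h_i$ with gradient $a_i$. Given finitely many walls, consider the iteration

$$y_k=u_k+\tau_k(u_k-u_{k-1}),\qquad\pi_{k,i}=h_i(y_k)_-,\qquad u_{k+1}=y_k+\sum_i\pi_{k,i}a_i. \tag{11}$$

This is FISTA with unit step on $\varphi=\frac12\sum_i(h_i)_-^2$. A wall is *idle* at step $k$ if its push $\pi_{k,i}$ is zero.

**Lemma 4.1** *Suppose $\sum_ia_ia_i^{\mathrm T}\preceq\frac34I$ and the polyhedron $Q=\{u:h_i(u)\ge0\text{ for all }i\}$ has dimension $d\ge0$. For every start $u_{-1}=u_0$ there are a problem (1) and a starting point such that $A$ has orthonormal rows, $\dim S=d$, and FISTA with $L=1$ satisfies*

$$F(x_{k+1})-F^*\ge\|\pi_k\|^2/8.$$

*Proof.* Append to the vectors $a_i$ a large number $m$ of copies of $-\frac1m\sum_ia_i$. The sum of outer products stays below $I$. Then append pairs $\pm a$ that bring this sum to $I$. The matrix $G$ with all these vectors as rows satisfies $G^{\mathrm T}G=I$ and $G^{\mathrm T}\mathbf 1=0$.

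The $y_k$ in (11) are bounded, by the argument of Lemma 2.1. Let $\mathbf c$ have entries $h_i(0)$ in the original rows. Make its other entries so large that the corresponding entries of $\mathbf c+Gu$ are positive at every $y_k$ and at some point of $Q$.

Choose $\lambda>\sup_k\|\mathbf c+Gy_k\|_\infty$. Take $A$ with orthonormal rows and $A^{\mathrm T}A=I-GG^{\mathrm T}$, and set $\mathbf b=A(\mathbf c+\lambda\mathbf 1)$. Then

$$F(x)-F^*=\tfrac12\|A(x-\mathbf c)\|^2+\lambda(\|x\|_1-\mathbf 1^{\mathrm T}x).$$

Hence $S$ consists of the nonnegative vectors of the form $\mathbf c+Gu$, and it has dimension $d$.

Start at $x_0=\mathbf c+Gu_0$. If $G^{\mathrm T}(x_j-\mathbf c)=u_j$ for $j\le k$, then the argument of Shr in (2) is $\mathbf c+Gy_k+\lambda\mathbf 1$. So $x_{k+1}=\mathbf c+Gy_k+\pi_k$, with $\pi_k$ padded by zeros, and the induction continues. The gap at $x_{k+1}$ is $\frac12(\|\pi_k\|^2-\|G^{\mathrm T}\pi_k\|^2)\ge\|\pi_k\|^2/8$. □

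**Energy.** Let $e_k=(2\varphi(u_k)+\|u_k-u_{k-1}\|^2)^{1/2}$. The usual inequality for a gradient step reads

$$2\varphi(u_{k+1})+\|u_{k+1}-u_k\|^2\le2\varphi(u_k)+\|y_k-u_k\|^2.$$

So $e_k$ is nonincreasing. This remains true if the walls are shifted from step to step so that $\varphi$ decreases pointwise. Since $\sqrt{2\varphi}$ is 1-Lipschitz, we also have $\|\pi_k\|\le2e_k$, and an external force added to $u_{k+1}$ raises $e_{k+1}$ by at most twice its norm.

**Time.** For $k\ge2$ put $R_k=t_k^{-2}$ and $\Delta_k=R_{k-1}-R_k$. From $t_k^2-t_k=t_{k-1}^2$ we get

$$\Delta_{k+1}=\tau_k\Delta_k,\qquad R_k/\Delta_k=t_k-1,\qquad\Delta_k\asymp R_k^{3/2}. \tag{12}$$

We regard $R_k$ as the remaining *time* and $\dot u_k=(u_k-u_{k-1})/\Delta_k$ as the *velocity*. By (12), the velocity is constant while all walls are idle.

### 4.2 Nested Wedges

Fix $q\ge1$ and a small $\alpha>0$. The variables are $u^l=(s^l,z^l)\in\mathbb R^2$ for $1\le l\le q$, and a scalar $\xi$. The two walls of *level* $l<q$ are

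$$h^l_+=\tfrac12(\alpha s^l-z^l+\alpha s^{l+1}),\qquad h^l_-=\tfrac12\big(\alpha s^l+z^l+100\alpha(\alpha z^{l+1}-s^{l+1})\big).$$

Level $q$ has the walls $h^q_\pm=\frac12(\alpha s^q\mp z^q+\alpha\xi)$, and level $q+1$ has the walls $\pm\alpha\xi$. There is also a *launch wall* $\frac12(1-s^1)$.

For small $\alpha$ the matrix condition of Lemma 4.1 holds. The polyhedron $Q$ lies in $\{\xi=0\}$. It has dimension $2q$, as is seen near any point with all $z^l=0$, $0<s^1<1$ and $s^l>100s^{l+1}>0$.

Each level is a narrow wedge. A bounce on its $+$ wall sends the next level away from its apex. The following bounce on its $-$ wall sends that level back, and it then collapses through many bounces of its own.

*System $l$* is iteration (11) on $(u^l,\dots,u^q,\xi)$ with the walls of levels $\ge l$, started at any index from any state. Its deeper variables $u^{>l}=(u^{l+1},\dots,\xi)$ follow system $l+1$, with external forces from the level-$l$ walls. We write $e^{>l}_k$ for their energy.

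System $l$ *arrives* at wall $\iota\in\{+,-\}$ at index $k$ if

$$s=s^l_k>0,\qquad\sigma=-\dot s^l_k>0,\qquad w=\frac{\iota\dot z^l_k}{\alpha\sigma}\in[0,3],\qquad0\le h^l_\iota(u_k)\le3\alpha\sigma\Delta_k.$$

At an arrival we measure the distance to the apex in steps, and the size of the deeper variables, by

$$\Lambda=\frac s{\sigma\Delta_k},\qquad\gamma=\frac{\|u^{>l}_k\|}s+\frac{e^{>l}_k}{\sigma\Delta_k}.$$

The 20 steps starting at $k$ form the *window*. Put $\kappa=27/64$. In the next lemma, constants are independent of $\alpha$, and $o(1)$ is uniform as $\alpha\to0$.

**Lemma 4.2** *Let $\alpha$ be small. Suppose system $l$ arrives at wall $\iota$ with $\gamma\le\alpha$, $\Lambda\ge1/\alpha$ and $s\le1.1\sigma R_k$. Then it arrives at wall $-\iota$ at a later index $k'$. Before $k'$, the only level-$l$ pushes are those of wall $\iota$ in the window. Let $J=\sum_j\pi_{j,\iota}/\Delta_{j+1}$ be their total impulse, and let $T=R_k-R_{k'}$. With primes marking values at $k'$,*

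$$J=2(1+\kappa)(1+w+o(1))\alpha\sigma,\qquad\sigma'=\sigma-\tfrac12\alpha J,\qquad w'=1+\kappa(1+w)+o(1),$$

$$\frac12\le\frac T{s/\sigma}\le\frac56,\qquad\frac16\le\frac{s'/\sigma'}{s/\sigma}\le\frac12,\qquad\gamma'\le C(\gamma+\alpha^2).$$

*Proof.* *The window.* Let

$$\beta=h^l_\iota(u_{k-1})-h^l_\iota(u_k)=\tfrac12(1+w+o(1))\alpha\sigma\Delta_k,\qquad X_j=h^l_\iota(u_{k+j})/\beta.$$

Then $X_0\in[0,7]$ and $X_{-1}=X_0+1$. By (12), $t_k>\Lambda/1.1$, so $\tau_j=1-o(1)$ for $j\ge k$.

The following bounds hold by induction over the 20 steps. The values and pushes of wall $\iota$ are $O(\beta)$, and $e^{>l}=O(\alpha\sigma\Delta_k)$. Also $h^l_++h^l_-=(1+o(1))\alpha s$, so the opposite wall is idle. The deeper walls exert a force $O(\alpha\sigma\Delta_k)$, which changes $h^l_\iota$ by only $O(\alpha^2\sigma\Delta_k)=o(\beta)$. Since $\|\nabla h^l_\iota\|^2=\frac14+o(1)$, we obtain

$$X_{j+1}=Y_j+\tfrac14(Y_j)_-+o(1),\qquad Y_j=2X_j-X_{j-1}. \tag{13}$$

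First omit the error term. Then $X$ falls by 1 per step until it reaches some $x\in[0,1)$. While $Y_j\le0$, the recurrence is $X_{j+1}=\frac32X_j-\frac34X_{j-1}$. Its characteristic roots are $\frac{\sqrt3}2e^{\pm i\pi/6}$, so six steps multiply the state by $-\kappa$.

This linear recurrence does apply for six steps. For $x=0$ its next six values are

$$-\tfrac34,\ -\tfrac98,\ -\tfrac98,\ -\tfrac{27}{32},\ -\tfrac{27}{64},\ 0.$$

For $x=1$ they are 0 followed by the first five of these. The general case is a convex combination, so all six values are nonpositive. Afterwards $X$ rises freely with slope $\kappa$. Thus $\sum(Y_j)_-=4(1+\kappa)$ and $X_{20}\ge6\kappa$.

The recurrence is Lipschitz, so these conclusions hold for (13) up to $o(1)$. This gives $J$. The level-$l$ velocity changes by $\frac12J(\alpha,-\iota)$, which gives $\sigma'$ and $w'$. In particular, $w'\in[1.42,2.69]$.

*The flight.* While the level-$l$ walls are idle and $R_j\ge R_k/12$, we have $\Delta_j\asymp\Delta_k$ and

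$$e_j^{>l}\le C(\gamma+\alpha^2)\sigma\Delta_k,\qquad\|\dot u_j^{>l}\|\le C(\gamma+\alpha^2)\sigma. \tag{14}$$

So $h^l_\iota$ rises at rate $\frac12(w'-1+o(1))\alpha\sigma$. Meanwhile $h^l_{-\iota}$ falls from $(1+o(1))\alpha s$ at rate $\frac12(w'+1+o(1))\alpha\sigma<2\alpha\sigma$. Neither wall pushes before the first index $k'$ with $h^l_{-\iota}(u_{k'})\le3\alpha\sigma'\Delta_{k'}$, and the value there is still nonnegative. This index is reached after time

$$T=\Big(\frac2{w'+1}+o(1)\Big)\frac s\sigma,\qquad\frac2{w'+1}\in[0.54,0.83],$$

which is less than $\frac{11}{12}R_k$. The remaining claims follow from $s'=s-(1+o(1))\sigma T$ and (14). □

A *cycle* consists of two bounces, from one arrival at the $+$ wall to the next.

**Lemma 4.3** *Fix a sufficiently small $\alpha$. For each $l\le q$ there are positive constants $\gamma_l\le\alpha^3$, $\Lambda_l$, $c_l$, $C_l$ with the following property. Suppose system $l$ arrives at its $+$ wall with*

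$$\gamma\le\gamma_l,\qquad\Lambda\ge\Lambda_l,\qquad s\le\sigma R_k.$$

*Then Lemma 4.2 applies twice, and the cycle ends at an index $k''$ with $\gamma''\le\gamma_l$. Moreover, at least $c_l(\log\Lambda)^{q-l+1}$ indices $j\in[k,k'')$ satisfy $\|\pi_j\|\ge\sigma\Delta_k\Lambda^{-C_l}$.*

*Proof.* After the first bounce, $\gamma'\le C\alpha^2\le\alpha$, $\Lambda'\ge\Lambda/6$, and

$$s'\le\sigma R_k-\sigma'T=\sigma'R_{k'}+(\sigma-\sigma')R_k\le1.1\sigma'R_{k'}.$$

So Lemma 4.2 applies again. Its impulse $J'$ and duration $T'$ satisfy

$$J/2\le J'\le4J,\qquad T'\ge T/10.$$

Throughout the cycle $\Delta_j\asymp\Delta_k$, and each bounce takes between $\Lambda/12$ and $C\Lambda$ steps. We now use downward induction on $l$.

*The case $l=q$.* In the first window $e^{>q}=O(\alpha^2\sigma\Delta_k)$, so the walls $\pm\alpha\xi$ exert a force $O(\alpha^3\sigma\Delta_k)$. At the end of the window, therefore,

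$$\dot\xi=\alpha J/2+O(\alpha^3\sigma)\ge\alpha^2\sigma.$$

From here on, constants may depend on $\alpha$. Outside the windows,

$$\xi_{j+1}=(1-\alpha^2)(\xi_j+\tau_j(\xi_j-\xi_{j-1})),\qquad\|\pi_j\|\ge\alpha|\xi_{j+1}|. \tag{15}$$

For large $\Lambda_q$, the transition matrices of (15) are uniformly close to an invertible matrix of spectral radius $\sqrt{1-\alpha^2}$. So $m$ steps multiply the norm of $(\xi_j,\xi_{j-1})$ by a factor between $e^{-Cm}$ and $Ce^{-cm}$.

The lower bound gives the required push at one of every two consecutive indices among the $\lfloor\log\Lambda\rfloor$ steps after the first window. The upper bound, applied to the second flight, gives $\gamma''\le Ce^{-c\Lambda}\le\gamma_q$.

*The case $l<q$.* Here $o(1)$ refers to $\gamma_l\to0$ and $\Lambda_l\to\infty$, with $\alpha$ fixed.

*Step 1: level $l+1$ moves outward.* Let $\beta_j$ be the free response of $s^{l+1}$ to the pushes of $h^l_+$:

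$$\beta_{k-1}=\beta_k=0,\qquad\beta_{j+1}=\beta_j+\tau_j(\beta_j-\beta_{j-1})+\tfrac12\alpha\pi_{j,+}.$$

Subtract $\beta_j$ from $s^{l+1}_j$. Up to index $k'$, the resulting variables follow system $l+1$ without external forces, but with the walls shifted by $\beta_j+\tau_j(\beta_j-\beta_{j-1})$ in the $s^{l+1}$ direction.

This shift lies in $[\beta_j,\beta_{j+1}]$, so it is nondecreasing. It raises $h^{l+1}_\pm$ and leaves the deeper walls unchanged. Hence the energy of the shifted variables stays at most $\gamma\sigma\Delta_k$. At index $k'$ we obtain

$$u^{l+1}=(\tfrac12\alpha JT,0)+o(s),\qquad\dot u^{l+1}=(\tfrac12\alpha J,0)+o(\sigma),$$

$$\|u^{>l+1}\|=o(s),\qquad e^{>l+1}=o(\sigma\Delta_k).$$

The last two estimates persist during the cycle for as long as the level-$(l+1)$ walls are idle.

*Step 2: level $l+1$ returns.* Both walls $h^{l+1}_\pm$ now exceed $cs$, so they are idle in the second window. After that window, the parameters of level $l+1$, marked by hats, are

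$$\hat\sigma=\tfrac12\alpha(100J'-J)+o(\sigma),\qquad\hat w=\frac{100J'}{100J'-J}+o(1)\in(1.002,1.03).$$

At this point $s^{l+1}/\hat\sigma\le(1+o(1))T/49$. As in the flight of Lemma 4.2, $h_-^{l+1}$ rises and $h_+^{l+1}$ falls. System $l+1$ arrives at its $+$ wall when $s^{l+1}$ has fallen by the fraction $1/(1+\hat w)+o(1)$. This happens within time $T/80$ of index $k'$, and at the arrival

$$\hat s/\hat\sigma\le T/80,\qquad\hat\sigma\asymp\sigma,\qquad\hat\Lambda\asymp\Lambda,\qquad\hat\gamma=o(1).$$

Fix $\gamma_l$ so small that these estimates, and $\hat\gamma\le\gamma_{l+1}$, hold for all large $\Lambda_l$.

*Step 3: level $l+1$ collapses.* Apply the induction hypothesis to $m=\lfloor(\log\Lambda)/10\rfloor$ successive cycles of system $l+1$. We check its conditions.

The bound on $\hat\gamma$ is reproduced by each cycle. Each cycle divides $\hat\Lambda$ by at most 36, so $\hat\Lambda\ge\sqrt\Lambda\ge\Lambda_{l+1}$ throughout. Each bounce lasts at most $\hat s/\hat\sigma$ and at least halves this ratio. So all $m$ cycles end within time $3T/80<T/20$ of index $k'$. Since $T'\ge T/10$, they end before $k''$, while the level-$l$ walls are still idle. During them $R_j\ge T/20\ge\hat s/\hat\sigma$, which is the last condition.

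These cycles have $\hat\sigma\ge c\sigma2^{-m}$ and $\hat\Lambda\le C\Lambda$. Together they supply at least $mc_{l+1}(\frac12\log\Lambda)^{q-l}$ indices with $\|\pi_j\|\ge\sigma\Delta_k\Lambda^{-C_l}$, for a suitable $C_l$. This is the required count.

Each cycle also multiplies $\hat\sigma$ and $\hat s$ by at most $1-\alpha^2$. At the final arrival both level-$(l+1)$ walls are nonnegative, so

$$e^{>l}\le C\hat\sigma\Delta_k\le C\Lambda^{-c}\sigma\Delta_k,\qquad\|u^{>l}\|\le C\hat s\le C\Lambda^{-c}s.$$

This energy cannot increase before $k''$, and at most $C\Lambda$ steps remain. Hence $\gamma''\le C\Lambda^{-c}\le\gamma_l$ once $\Lambda_l$ is large. □

### 4.3 Sharpness of the Exponent

**Theorem 4.4** *For every integer $d\ge0$ there are a problem (1), with $A$ of full row rank and $\dim S=d$, and a starting point such that FISTA with $L=\|A^{\mathrm T}A\|$ satisfies*

$$N(\varepsilon)\ge c\log^{1+\lfloor d/2\rfloor}(1/\varepsilon)\qquad\text{for all sufficiently small }\varepsilon.$$

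*Proof.* We use Lemma 4.1. Adding a variable that appears in no wall raises $d$ by one, so assume $d=2q$.

If $q=0$, use only the walls $\pm\alpha\xi$ and start at $\xi_0=1$. For $j\ge2$ the transition matrices of (15) have uniformly bounded inverses. So one of any two consecutive indices has $\|\pi_j\|\ge e^{-Cj}$, which suffices.

Now let $q\ge1$. We use the walls of Section 4.2 and find a start from which level 1 performs infinitely many cycles. Write $s_k=s^1_k$, $\sigma_k=-\dot s^1_k$ and $\omega_k=s_k-\sigma_kR_k$. Then

$$\omega_{k+1}-\omega_k=(\sigma_k-\sigma_{k+1})R_k. \tag{16}$$

*The launch.* Start with $s^1=1+p$ and $z^1=\zeta$, where $p>0$ and $\zeta>0$ is small. All other variables start at zero. Until a level-1 wall pushes, $s_k=1+pX_k$, where

$$X_{-1}=X_0=1,\qquad X_{k+1}=Y_k-\tfrac14(Y_k)_+,\qquad Y_k=X_k+\tau_k(X_k-X_{k-1}).$$

The sequence $X_k$, $k\ge0$, is strictly decreasing. If $Y_k$ stayed positive, so would $X_k$. This is impossible, because the product of six consecutive transition matrices would tend to $-\kappa I$.

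So the launch wall is idle from some index $k_1\ge2$ on, and $X_k$ has a negative limit $X_\infty$. We use $\omega=\omega_{k_1}=1+pX_\infty$ as the parameter in place of $p$, with $\omega\in[-3\zeta/\alpha,\zeta]$. On this range $\sigma_{k_1}\asymp1$ as $\zeta\to0$.

If $\omega\le0$, the last index of the free flight with $h^1_+\ge0$ is an arrival at the $+$ wall. There $w=\gamma=0$, $R_k\asymp\zeta$ and $s_k=\zeta/\alpha+O(\zeta^{3/2})$. Fix $\zeta$ so small that $s_k<2\zeta/\alpha$ and $(t_k-1)/2\ge\Lambda_1$ at this arrival.

*The choice of $\omega$.* Define two sets of parameters:

- $P_+$: for some $k\ge k_1$, we have $\omega_k>0$, and $\omega_j>-s_j$ for all $j\in[k_1,k]$.
- $P_-$: for some $k\ge k_1$, we have $\omega_k<-s_k$, and $\omega_j<0$ for all $j\in[k_1,k]$.

These sets are disjoint. They are relatively open, since each iterate depends continuously on $\omega$. All positive parameters lie in $P_+$, and the first arrival shows that $-3\zeta/\alpha\in P_-$. By connectedness, some $\omega\le0$ lies in neither set. We claim that for this parameter

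$$-s_k<\omega_k<0\qquad\text{for all }k\ge k_1. \tag{17}$$

The weak form of (17) says $s_k\le\sigma_kR_k\le2s_k$. At an arrival it implies $\Lambda\ge(t_k-1)/2\ge\Lambda_1$. So while it holds, Lemma 4.3 applies at each arrival at the $+$ wall. During these cycles $s_k$ is positive and decreasing, and the launch wall stays idle.

Let $k$ be the first index at which (17) fails. A strict violation would put $\omega$ in $P_+$ or $P_-$, so one of two equalities holds.

- Suppose $\omega_k=0$. By (16), this value persists until the next level-1 push, which occurs by Lemma 4.3. That push makes it positive, so $\omega\in P_+$.
- Suppose $\omega_k=-s_k$. If step $k$ is outside a window, then $\omega_{k+1}=\omega_k<-s_{k+1}$. If it is inside a window, the remaining pushes raise $\omega_k$ by only $O(\alpha^2)s_k$, and by the next arrival $s$ has fallen below $0.6s_k$. In both cases $\omega\in P_-$.

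Each case contradicts the choice of $\omega$, which proves (17).

*The count.* There are therefore infinitely many cycles. At the start of the $j$-th, Lemma 4.2 and (17) give

$$c\,36^{-j}\le R\le C4^{-j},\qquad\Lambda\asymp R^{-1/2},\qquad\sigma\ge c2^{-j}.$$

Hence $\log\Lambda\asymp j$ and $\sigma\Delta\ge e^{-Cj}$. By Lemmas 4.1 and 4.3, the $j$-th cycle produces at least $cj^q$ iterates with gap at least $e^{-Cj}$. Summing over $j<C^{-1}\log(1/\varepsilon)$ gives $N(\varepsilon)\ge c\log^{q+1}(1/\varepsilon)$. □

## 5 Conclusion

FISTA reaches accuracy $\varepsilon$ on every LASSO problem in polylogarithmically many steps, without uniqueness or strict complementarity. For a solution set of dimension $d$, the worst-case order of the number of inaccurate iterates is exactly $\log^{1+\lfloor d/2\rfloor}(1/\varepsilon)$. The FISTA theorem of [Tao *et al.*, 2015] is contained in the case $d=0$.

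The constant in Theorem 3.4 depends on the problem and the starting point, and we have not estimated it. Theorem 4.4 concerns the total count $N(\varepsilon)$. Whether the index of the first $\varepsilon$-optimal iterate obeys a smaller exponent remains open.
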